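# THE EXPONENTS FOR WHICH WEIGHTED $L_p$-SCALARIZATION REACHES ALL PROPERLY PARETO OPTIMAL POINTS

Claude

*Autonomous unpublished manuscript*

For problems with $m$ continuous criteria on a compact set, we determine the possible sets of finite exponents $p$ for which every properly Pareto optimal point minimizes a positively weighted $L_p$-distance to the ideal point. For $m=2$ they are the empty set, the singletons and the closed half-lines. For $m=3$ they are the coanalytic sets $S\subseteq[1,\infty)$ whose part above $2\inf S$ is an interval. For $m\ge4$ they are all coanalytic subsets of $[1,\infty)$.

*Keywords:* multicriteria optimization, proper Pareto optimality, scalarization, $L_p$-norm, ideal point

*AMS Subject Classification:* 90C29, 54H05

## 1. INTRODUCTION

A standard way to maximize several criteria $f_1,\dots,f_m$ over a set $X$ is to minimize

$$\Big(\sum_{i=1}^m w_i\,(f_i^*-f_i(x))^p\Big)^{1/p},\qquad x\in X, \tag{1}$$

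where the goal $f_i^*$ is the maximum of $f_i$. Throughout, $X$ is compact, the criteria are continuous, and $1\le p<\infty$. We say that $p$ *reaches* a point if the point minimizes (1) for some positive weights $w_i$. We call $p$ *complete* if it reaches every properly Pareto optimal point.

Geoffrion [3] proved that $p=1$ is complete for concave criteria on a convex set. Without concavity one usually turns to large exponents. Gearhart [2] approximated the Pareto set by letting $p\to\infty$. Li [8] and Goh and Yang [4] convexified Pareto frontiers by large powers, and Helfrich, Prinz and Ruzika [6] studied the weights in discrete problems. Recently Neussel and Stein characterized the transformations that preserve attainability by weighted sums [9] and weakened the assumptions for attainability by weighted norms [10]. These results suggest that the usable exponents are those beyond a threshold. This is indeed so at points where no criterion meets its goal.

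Šipošová [11] also treated the points where some goals are met. Her Proposition 6 asserts that every $p\in(1,\infty)$ is complete for concave problems, and she shows by an example that this fails for $p=\infty$. We determine how far statements of this kind can go. The assertion itself needs an additional hypothesis, which we identify. Our main result is that, without concavity, a set $S\subseteq[1,\infty)$ is the set of complete exponents of some problem with $m$ criteria exactly in the following cases:

- $m=2$, and $S$ is empty, a singleton, or a closed half-line;
- $m=3$, $S$ is coanalytic, and $S\cap(2\inf S,\infty)$ is an interval;
- $m\ge4$, and $S$ is coanalytic.

Here the empty set and singletons count as intervals, and $\inf\emptyset=\infty$. All Borel sets are coanalytic. Thus, with three criteria, completeness of $1$, $3$ and $5$ forces completeness of $4$, and yet the complete exponents can be exactly $1$, $2$ and $4$. With four criteria they can be exactly the primes, or exactly the irrational numbers above $1$. For $m\ge3$ all the examples can be given by $C^\infty$ criteria on $[0,1]$. We know of no earlier description of these sets.

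Section 2 contains definitions and elementary facts. In Section 3 we settle the concave case and prove the restrictions for two and three criteria. In Section 4 we construct the examples. There we also show that, for $m\ge3$, the exponents reaching a single point can form any $F_\sigma$ set. Section 5 comments on the hypotheses.

## 2. PROPER PARETO OPTIMALITY AND SCALARIZATION

Let $\mathbb R_+=[0,\infty)$. The *loss set* of a problem is

$$A=\{(f_1^*-f_1(x),\dots,f_m^*-f_m(x));\ x\in X\}.$$

It is a compact subset of $\mathbb R_+^m$ on which each coordinate vanishes somewhere. Conversely, every such set is a loss set: take $X=A$ and $f_i(x)=-x_i$.

The following definitions apply to any compact $A\subset\mathbb R_+^m$. A point $y^*\in A$ is *proper* if, for some $d>0$,

$$\max_i\,(y_i^*-y_i)^+\le d\,\max_j\,(y_j-y_j^*)^+\quad\text{for all }y\in A. \tag{2}$$

For a loss set this is proper Pareto optimality in the sense of Geoffrion. Let $E(y^*)$ be the set of all $p\in[1,\infty)$ for which there are $w_i>0$ with

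$$\sum_i w_i\,(y_i^*)^p\le\sum_i w_i\,y_i^p\quad\text{for all }y\in A. \tag{3}$$

The set of complete exponents is $E(A)=\bigcap E(y^*)$, the intersection being taken over all proper $y^*$.

Given $y^*$, let $I=\{i;\ y_i^*=0\}$ and let $J$ be the set of the remaining indices. Put

$$\psi_p(u)=\frac{u^p-1}{p},\qquad F_{p,w}(y)=\sum_{j\in J}w_j\,\psi_p(y_j/y_j^*),\qquad t(y)=\max_{i\in I}y_i,$$

with $t=0$ if $I=\emptyset$. Then $p\in E(y^*)$ if and only if there are $w_j>0$ ($j\in J$) and $C\ge0$ such that

$$F_{p,w}(y)+C\,t(y)^p\ge0\quad\text{for all }y\in A. \tag{4}$$

For $1\le\sigma<p$, the difference $\psi_p(u)-\psi_\sigma(u)=\int_1^u(s^{p-1}-s^{\sigma-1})\,ds$ is positive for $u\neq1$ and has second derivative $p-\sigma$ at $u=1$. So for each $M$ there is a $c>0$ with

$$\psi_p(u)-\psi_\sigma(u)\ge c\,(u-1)^2\quad\text{for }0\le u\le M. \tag{5}$$

An $F_\sigma$ set is a countable union of closed sets. A set is *analytic* if it is empty or a continuous image of the space of all sequences of non-negative integers, with the product topology. Complements of analytic sets are *coanalytic*. Borel sets and their projections are analytic, and so is the intersection of two analytic sets [7, Section 14].

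Parts (a) and (b) below are known in substance; compare [12] and [9].

**Proposition 1.** Let $A\subset\mathbb R_+^m$ be compact and let $y^*\in A$.

(a) If $E(y^*)\ne\emptyset$, then $y^*$ is proper.

(b) If $I=\emptyset$ and $p\in E(y^*)$, then $[p,\infty)\subseteq E(y^*)$.

(c) If $J=\{j\}$, then $p\in E(y^*)$ if and only if $(y_j^*-y_j)^+\le C\,t(y)^p$ on $A$ for some $C$. If $|J|\le1$ and $p\in E(y^*)$, then $[1,p]\subseteq E(y^*)$.

(d) The set $E(y^*)$ is $F_\sigma$, and $E(A)$ is coanalytic.

*Proof.* (a) Let $A\subseteq[0,M]^m$. If $y_i<y_i^*$, then $i\in J$, and (3) gives

$$w_i(y_i^*)^{p-1}(y_i^*-y_i)\le w_i\big((y_i^*)^p-y_i^p\big)\le pM^{p-1}\sum_j w_j(y_j-y_j^*)^+ .$$

(b) This follows from (4) and (5).

(c) Use (4), the inequalities $1-u\le1-u^p\le p(1-u)$ on $[0,1]$, and the boundedness of $t$. The case $J=\emptyset$ is trivial.

(d) The triples $(y^*,p,w)\in A\times[1,k]\times[1/k,k]^m$ satisfying (3) form a compact set. Hence $R=\{(y^*,p);\ p\in E(y^*)\}$ is a countable union of compact sets, and so are its sections. By (2), the set $P$ of proper points is $F_\sigma$. The complement of $E(A)$ in $[1,\infty)$ is a projection of the Borel set $(P\times[1,\infty))\setminus R$. □

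## 3. RESTRICTIONS ON THE CHOICE OF EXPONENTS

We first consider concave problems. As in [11], the *reduced problem* at a point keeps only the criteria indexed by $J$. The first-order argument below is the familiar reason why differentiable penalties are not exact [1]. A related contrast between $\ell^1$ and $\ell^2$ appears in [5].

**Proposition 2.** Let $X$ be convex, let the criteria be concave, and let $x^*$ be properly Pareto optimal with loss vector $y^*$. If $J=\emptyset$, or if $x^*$ is properly Pareto optimal for the reduced problem, then $E(y^*)=[1,\infty)$. Otherwise $E(y^*)=\{1\}$.

*Proof.* By Geoffrion's theorem [3], a point of a concave problem is properly Pareto optimal if and only if it maximizes a positively weighted sum of the criteria. So $1\in E(y^*)$. We may assume $J\ne\emptyset$. By the same theorem, $x^*$ is properly Pareto optimal for the reduced problem if and only if $F_{1,w}\ge0$ on $A$ for some positive $w$. In that case $F_{p,w}\ge0$ for all $p$, by (5).

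Conversely, suppose that (4) holds for some $p>1$. Let $y\in A$ and $0<\theta<1$. By concavity, some point of $A$ is coordinatewise at most $y^*+\theta(y-y^*)$. Hence

$$F_{p,w}(y^*+\theta(y-y^*))+C\theta^pt(y)^p\ge0 .$$

Dividing by $\theta$ and letting $\theta\to0$ gives $F_{1,w}(y)\ge0$. □

The second alternative occurs in the example of [11] itself. There $X=[-1,1]\times[1,2]$, $f_1=-x_1-x_2$ and $f_2=x_1-x_2$. The point $(-1,1)$ maximizes $f_1+f_2$ and $f_1$, but not $f_2$. So it is reached only by $p=1$, and Proposition 6 of [11] is not valid as stated. The step that fails is the claim that Pareto optimality passes to the reduced problem.

Without concavity, the exponents reaching a point need not form an interval.

**Example.** Let $X=[-\frac12,\frac12]$, $f_1=2x^2-x$, $f_2=2x^2+x$ and $f_3=-x^2$. The point $x=0$ is reached exactly by the exponents in $\{1\}\cup(5,\infty)$.

*Details.* The losses are $y_{1,2}=1\pm x-2x^2$ and $y_3=x^2$. Since $y_1+y_2+4y_3=2$, the exponent $1$ reaches every point. For $p>1$ we have $y_3^p=o(x^2)$, and stationarity at $0$ forces $w_1=w_2$. Now

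$$\tfrac12(y_1^p+y_2^p)=1+\tfrac12p(p-5)x^2+O(x^4),$$

which excludes $1<p<5$. For $p=5$ the left side is $1-15x^4+O(x^6)$ while $y_3^5=x^{10}$, so this exponent is excluded too. For $p>5$ the left side is at least $1$ near $0$, and a large $w_3$ takes care of all other $x$.

We shall see that such gaps can be placed almost arbitrarily for a single point. With at most three criteria, however, a complete exponent limits where a gap can begin. The reason is that the points obstructing one exponent must themselves be reached by the complete one.

**Proposition 3.** Let $A$ be a loss set with $m\in\{2,3\}$, and let $q\in E(A)$. Suppose that $y^*\in A$ has exactly one zero coordinate, that $\sigma\in E(y^*)$, and that $\sigma>(m-1)q$. Then $[\sigma,\infty)\subseteq E(y^*)$.

*Proof.* After permuting and rescaling the coordinates, $y^*=(1,\dots,1,0)$ and $t(y)=y_m$. Choose positive $w$ and $C$ with $F_{\sigma,w}+Ct^\sigma\ge0$ on $A$. Suppose that some $p>\sigma$ is not in $E(y^*)$.

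For $n\ge1$, let $y^n$ minimize $F_{p,w}+nt^p$ on $A$. The minimum is negative, and $y^n$ is proper by Proposition 1(a). Put $t_n=t(y^n)$ and $\delta_n=\max_{j<m}|y_j^n-1|$. Since $F_{p,w}$ is bounded, $t_n\to0$. By (5), there is a $c>0$ such that

$$c\,\delta_n^2\le F_{p,w}(y^n)-F_{\sigma,w}(y^n)<C\,t_n^\sigma .$$

In particular $t_n>0$. If $m=2$, then $y_1^n<1$, and we have the stronger estimate $\delta_n\le1-(y_1^n)^\sigma\le\sigma Ct_n^\sigma/w_1$. In both cases

$$\delta_n=O\big(t_n^{\sigma/(m-1)}\big)=o(t_n^q). \tag{6}$$

As $q$ is complete, $y^n$ also minimizes $F_{q,v^n}+C_nt^q$ for some $C_n>0$ and some positive vector $v^n$ with coordinate sum $1$. Comparison with $y^*$ gives

$$C_nt_n^q\le-F_{q,v^n}(y^n)\le-F_{1,v^n}(y^n)\le\delta_n .$$

So $C_n\to0$ by (6). Pass to a subsequence along which $v^n\to v$. Since $y^n\to y^*$, we obtain $F_{q,v}\ge0$ on $A$.

If $v$ had just one non-zero coordinate $v_j$, then $y_j\ge1$ on $A$, which is impossible for a loss set. Thus $m=3$ and $v$ is positive. But then $F_{p,v}\ge F_{q,v}\ge0$, so $p\in E(y^*)$, a contradiction. □

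**Proposition 4.** Let $A$ be a loss set and let $S=E(A)$. If $m=2$, then $S$ is empty, a singleton, or a closed half-line. If $m=3$, then $S\cap(2\inf S,\infty)$ is an interval.

*Proof.* Let $m=3$ and $2\inf S<\sigma<p<r$, with $\sigma,r\in S$. Choose $q\in S$ with $2q<\sigma$, and let $y^*$ be proper. Then $p\in E(y^*)$: use Proposition 1(b) if $I=\emptyset$, Proposition 3 if $|I|=1$, and Proposition 1(c) if $|I|\ge2$. Hence $p\in S$.

Let $m=2$ and suppose that $S$ has at least two elements. By Propositions 3 and 1(c), every proper point with a zero coordinate is reached by all exponents. Let $y^*$ be proper with $I=\emptyset$, and let $p_k\to p$ with $p_k\in E(y^*)$. A limit point $w$ of the corresponding weights, normalized to sum $1$, satisfies $F_{p,w}\ge0$ on $A$. As in the preceding proof, both coordinates of $w$ are positive. So $E(y^*)$ is closed, and it is a half-line by Proposition 1(b). Therefore $S$ is a non-empty intersection of closed half-lines. □

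## 4. PROBLEMS WITH PRESCRIBED EXPONENTS

We now show that there are no further restrictions. The construction places a Cantor set on the hyperbola $y_1y_2=1$, $y_3=0$. Near it we put pairs of points, each of which obstructs a prescribed interval of exponents.

Number the nodes of the infinite binary tree by $1,2,\dots$, the children of $n$ being $2n$ and $2n+1$. Suppose that each node carries a *label*, consisting of an interval $V_n=(\sigma_n,r_n)$ with $0<\sigma_n<r_n<\infty$ and a compact set $L_n\subset V_n$. The *void* label has $V_n=(\frac13,\frac12)$ and $L_n=\emptyset$.

Start with $c_1=0$ and $\lambda_1=\frac1{10}$, and treat the nodes in increasing order. At node $n$ choose a small $\varepsilon_n>0$ and put

$$\rho_n=\varepsilon_n^3,\qquad h_n=r_n^{-1}\log\cosh\big(r_n(\varepsilon_n-\rho_n)\big),\qquad t_n=h_n^{1/\sigma_n},$$

$$c_{2n}=c_n-\rho_n/2,\qquad c_{2n+1}=c_n+\rho_n/2,\qquad\lambda_{2n}=\lambda_{2n+1}=\rho_n/8 .$$

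As $\varepsilon_n\to0$ we have $h_n=r_n\varepsilon_n^2/2+O(\varepsilon_n^3)$. We take $\varepsilon_n$ so small that

$$\varepsilon_n\le\lambda_n,\qquad\max(\varepsilon_n,t_n)\le e^{-n^2},\qquad h_n\le\min(\varepsilon_n/4,\ \log\cosh\lambda_n), \tag{7}$$

$$h_n\le\min(\rho_k,\ h_k/2)\quad\text{for all }k<n, \tag{8}$$

$$e^{p\rho_n-ph_n}\cosh(p\varepsilon_n)+n\,t_n^p<1\quad\text{for all }p\in L_n. \tag{9}$$

Condition (9) can be met because $L_n$ is a compact subset of $(\sigma_n,r_n)$. Indeed, $t_n^p=O(\varepsilon_n^{2p/\sigma_n})$, so the left side is $1-p(r_n-p)\varepsilon_n^2/2+o(\varepsilon_n^2)$, uniformly on $L_n$.

If a number $q\ge1$ with $\sigma_n<2q$ for all $n$ has been specified, we also require

$$e^{-qh_n}\cosh\big(q(\lambda_n-\varepsilon_n)\big)+K_nt_n^q<e^{-q\rho_n}\cosh\big(q(\lambda_n-\rho_n)\big), \tag{10}$$

where $K_n=\cosh(q\lambda_n)\max(1,t_1^{-q},\dots,t_{n-1}^{-q})$. This too can be met. The bound $\sigma_n<2q$ gives $t_n^q=o(\varepsilon_n)$, so the left side is $\cosh(q\lambda_n)-q\varepsilon_n\sinh(q\lambda_n)+o(\varepsilon_n)$. The right side is $\cosh(q\lambda_n)+O(\varepsilon_n^3)$.

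Let $T_n=[c_n-2\lambda_n,c_n+2\lambda_n]$. The intervals $T_{2n}$ and $T_{2n+1}$ are disjoint and lie in $[c_n-\rho_n,c_n+\rho_n]\subset T_n$. Along an infinite branch these intervals shrink to a number $z\in[-\frac15,\frac15]$, which we identify with the branch. If $n$ is on the branch, then $|z-c_n|\le\rho_n$. Otherwise $z\notin T_n$.

Let $A_0$ consist of the points

$$y(z)=(e^z,e^{-z},0),\qquad y_n^\pm=(e^{s-h_n},\,e^{-s-h_n},\,t_n)\ \text{ with }s=c_n\pm\varepsilon_n,$$

for all branches $z$ and all nodes $n$. We say that $y_n^\pm$ has *position* $c_n\pm\varepsilon_n$ and *depth* $h_n$, and that $y(z)$ has position $z$ and depth $0$. The set $A_0$ is the closure of the set of all $y_n^\pm$. It is compact, and its first two coordinates lie in $[\frac34,\frac54]$.

**Proposition 5.** Let $A=A_0\cup D$, where $D\subset\mathbb R_+^3$ is compact and $\max(y_1,y_2)\ge3$ on $D$. For every branch $z$ and every $p\ge1$ the following hold in $A$.

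(a) The point $y(z)$ is proper.

(b) If $p\in V_n$ for only finitely many nodes $n$ of $z$, then $p\in E(y(z))$.

(c) If $p\in L_n$ for infinitely many nodes $n$ of $z$, then $p\notin E(y(z))$.

(d) If (10) has been imposed, then $[q,\infty)\subseteq E(y_n^\pm)$ for all $n$.

*Proof.* For $|c|\le\frac15$ put $\Phi_{p,c}(y)=\frac12(e^{-pc}y_1^p+e^{pc}y_2^p)$. At a point of $A_0$ with position $s$ and depth $h$,

$$\Phi_{p,c}=e^{-ph}\cosh\big(p(s-c)\big).$$

On $D$ we have $\Phi_{p,c}\ge(\frac32e^{-1/5})^p\ge e^{p/10}\ge\cosh(p/10)$. We shall also use the power mean inequality, by which $p^{-1}\log\cosh(px)$ is non-decreasing in $p>0$.

(a) Take a point of $A_0$ with position $s$ and depth $h$, and put $x=|s-z|$. For $y_n^\pm$ we have $x\ge\varepsilon_n-\rho_n$ if $n$ is on the branch, and $x\ge\lambda_n$ otherwise. So always $x\ge2h$, by (7). Compared with $y(z)$, one of the first two coordinates is multiplied by $e^{x-h}\ge1+x/2$ and the other by $e^{-x-h}\ge1-3x/2$. The third does not decrease. A point of $D$ exceeds $y(z)$ by more than $1$ in some coordinate. These bounds give (2).

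(b) We need $\Phi_{p,z}+Cy_3^p\ge1$ on $A$ for some $C$. On $D$ and at the points of depth $0$ we already have $\Phi_{p,z}\ge1$. For $y_n^\pm$ there are three cases.

- If $n$ is off the branch, then $\Phi_{p,z}\ge e^{-ph_n}\cosh(p\lambda_n)\ge1$ by (7).
- If $n$ is on the branch and $p\ge r_n$, then $\Phi_{p,z}\ge e^{-ph_n}\cosh(p(\varepsilon_n-\rho_n))\ge1$.
- If $n$ is on the branch and $p\le\sigma_n$, then $\Phi_{p,z}\ge1-ph_n=1-pt_n^{\sigma_n}\ge1-pt_n^p$.

Only finitely many points remain, and they have $y_3>0$. So a large $C$ suffices.

(c) Suppose that $w_1(e^{-z}y_1)^p+w_2(e^zy_2)^p+Cy_3^p\ge1$ on $A$, where $w_1,w_2>0$ and $w_1+w_2=1$. For $n$ on the branch, averaging over $y_n^+$ and $y_n^-$ gives

$$1\le e^{-ph_n}\cosh(p\varepsilon_n)\big(w_1e^{p(c_n-z)}+w_2e^{p(z-c_n)}\big)+Ct_n^p\le e^{p\rho_n-ph_n}\cosh(p\varepsilon_n)+Ct_n^p .$$

This contradicts (9) when $n\ge C$ and $p\in L_n$.

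(d) Let $c=c_n+\lambda_n$ and $G=\Phi_{q,c}+K_ny_3^q$. Then $G(y_n^+)$ is the left side of (10), and $G(y_n^-)$ is larger. On $D$ and at the points $y_k^\pm$ with $k<n$ we have $G\ge\cosh(q\lambda_n)$, which exceeds the right side of (10).

Every other point has depth at most $\rho_n$, by (8). Its position is either in $[c_n-\rho_n,c_n+\rho_n]$ or outside $T_n$, hence at distance at least $\lambda_n-\rho_n$ from $c$. So $G$ is at least the right side of (10) there as well. Thus $y_n^+$ minimizes $G$, and Proposition 1(b) applies. For $y_n^-$ use $c=c_n-\lambda_n$. □

The next proposition converts sets of this kind into smooth problems.

**Proposition 6.** Let a loss set $A$ be the closure of a sequence $b_1,b_2,\dots$ such that the distance from $b_n$ to $\{b_1,\dots,b_{n-1}\}$ is $O(e^{-\kappa n^2})$ for some $\kappa>0$. Then there are $C^\infty$ criteria on $[0,1]$ whose loss set has the same proper points $y^*$ as $A$, with the same sets $E(y^*)$.

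*Proof.* Fix $C^\infty$ functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ that vanish outside $[\frac15,\frac45]$ and equal $1$ on $[\frac25,\frac35]$, with $\chi_1=1$ wherever $\chi_2>0$. We construct smooth maps $a^n:[0,1]\to A+\mathbb R_+^m$. At stage $n$ there will be disjoint closed intervals $Q_1,\dots,Q_n$ of length at least $5^{1-n}$, with $a^n=b_i$ on $Q_i$.

Start with $a^1=b_1$ and $Q_1=[0,1]$. At stage $n\ge2$ let $b_i$ be an earlier point nearest to $b_n$, and let $\xi$ be the increasing affine map taking $Q_i$ onto $[0,1]$. Put

$$a^n=a^{n-1}+(\chi_1\circ\xi)\,(b_n-b_i)^+-(\chi_2\circ\xi)\,(b_i-b_n)^+,$$

where positive parts are taken coordinatewise. The map changes only on $Q_i$. There it is at least $b_i$ where $\chi_2\circ\xi=0$, and at least $b_n$ where $\chi_1\circ\xi=1$. Let $Q_n$ be the middle fifth of $Q_i$, and then replace $Q_i$ by its first fifth.

For each $k$, the $C^k$-norm of $a^n-a^{n-1}$ is $O(5^{kn}e^{-\kappa n^2})$. So the maps converge to a $C^\infty$ map $a$. It takes the value $b_i$ at the left endpoint of $Q_i$, which never moves. Hence

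$$A\subseteq a([0,1])\subseteq A+\mathbb R_+^m .$$

The criteria $f_i=-a_i$ have loss set $a([0,1])$. Its points outside $A$ are dominated, so they are not proper. Inequalities (2) and (3) remain true when $y$ is increased, and the claim follows. □

We can now describe the exponents that reach one point. Three criteria are needed here, since for $m=2$ the set $E(y^*)$ is an interval by Proposition 1. Note that repeating a criterion changes neither properness nor the sets $E(y^*)$.

**Proposition 7.** Let $m\ge3$. A set $S\subseteq[1,\infty)$ is the set of exponents reaching some properly Pareto optimal point of some problem with $m$ criteria if and only if $S$ is $F_\sigma$. The problem can be chosen with $C^\infty$ criteria on $[0,1]$.

*Proof.* Necessity is Proposition 1(d). For sufficiency we may take $m=3$. Write $[1,\infty)\setminus S=\bigcap_kO_k$ with decreasing open sets $O_k\subseteq(0,\infty)$. In each component of each $O_k$ choose an increasing sequence $(x_i)_{i\in\mathbb Z}$ tending to the two ends of the component, and form the labels

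$$L=[x_i,x_{i+1}],\qquad V=(x_{i-1},x_{i+2}).$$

List all these labels in one sequence, using void labels if there are none. An exponent outside $S$ lies in infinitely many of the listed $L$. An exponent in $S$ lies in only finitely many $O_k$, hence in only finitely many of the listed $V$.

Give the $j$th label to all nodes on the $j$th level of the tree, and take $D=\{(3,0,0),(0,3,0)\}$. Then $A=A_0\cup D$ is a loss set. By Proposition 5, each $y(z)$ is proper and $E(y(z))=S$.

Finally, list $D$ first and then $y_1^+,y_1^-,y_2^+,y_2^-,\dots$. By (7), the distance from $y_n^\pm$ to $y_{\lfloor n/2\rfloor}^+$ is $O(e^{-\lfloor n/2\rfloor^2})$. So Proposition 6 applies. □

We come to the main result.

**Proposition 8.** A set $S\subseteq[1,\infty)$ is the set of complete exponents of a problem with $m$ continuous criteria on a compact set if and only if

(i) for $m=2$: $S$ is empty, a singleton, or a closed half-line;

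(ii) for $m=3$: $S$ is coanalytic and $S\cap(2\inf S,\infty)$ is an interval;

(iii) for $m\ge4$: $S$ is coanalytic.

In (ii) and (iii) the problem can be chosen with $C^\infty$ criteria on $[0,1]$.

*Proof.* Necessity follows from Propositions 1(d) and 4. It remains to construct the loss sets.

*Step 1: two criteria.* Let $A$ consist of $(1,0)$, $(0,1)$ and $(2^{-1/q},2^{-1/q})$. The first two points are reached by all exponents. For the third, (3) reads $2^{-p/q}(w_1+w_2)\le\min(w_1,w_2)$, which is solvable exactly when $p\ge q$. So $E(A)=[q,\infty)$.

For the whole arc $y_1^q+y_2^q=1$, the exponent $q$ is complete, and smaller exponents fail as before. Larger ones fail at $(1,0)$ by Proposition 1(c), since $1-y_1\ge y_2^q/q$. So $E(A)=\{q\}$.

Now let $A$ consist of the segment from $(0,1)$ to $(\frac14,\frac34)$ and the points $(\frac12,\frac23)$ and $(1,0)$. The point $(0,1)$ is reached by $p=1$ and by no other exponent. The point $(\frac12,\frac23)$ is proper, but it lies above the midpoint of $(0,1)$ and $(1,0)$, so $p=1$ does not reach it. Hence $E(A)=\emptyset$.

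*Step 2: labels excluding an analytic set.* Let $B\subseteq[1,\infty)$ be analytic. We find labels for which, in the setting of Proposition 5,

$$\bigcap_zE(y(z))=[1,\infty)\setminus B. \tag{11}$$

If $B=\emptyset$, use void labels. Otherwise $B$ is the image of a continuous map $g$ defined on the sequences of non-negative integers.

Identify the nodes with binary words. For a word $0^{j_1}1\,0^{j_2}1\cdots0^{j_k}1$ with $k\ge1$, let $L$ be the closure of the image under $g$ of the sequences beginning with $j_1,\dots,j_k$. If $L$ is bounded, label the word by $L$ and

$$V=\big(\min L-\tfrac1{2k},\ \max L+\tfrac1{2k}\big).$$

All other nodes get void labels.

A branch with finitely many ones has only finitely many non-void labels, so $E(y(z))=[1,\infty)$. Any other branch encodes a sequence $j=(j_1,j_2,\dots)$, and every sequence is so encoded. By continuity of $g$, such a branch has infinitely many non-void labels. Their sets $L$ contain $g(j)$, and the lengths of their intervals $V$ tend to $0$. Proposition 5 gives $E(y(z))=[1,\infty)\setminus\{g(j)\}$, which proves (11).

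Observe that if $B\subseteq[1,2q]$ with $q\ge1$, then $\sigma_n<2q$ for all $n$.

*Step 3: four or more criteria.* It suffices to treat $m=4$. Apply Step 2 to $B=[1,\infty)\setminus S$, with $D=\{(3,0,0),(0,3,0)\}$. Put $\tau_0=1$ and choose a decreasing sequence with

$$0<\tau_n\le t_n,\qquad e^{-h_n}+\tau_n/\tau_{n-1}<e^{-h_n/2}.$$

Append the fourth coordinate $\tau_n$ to $y_n^\pm$, and the fourth coordinate $0$ to all other points. This gives a loss set $A\subset\mathbb R_+^4$. The points $y(z)$ remain proper. Since $y_4\le y_3$ on $A$, condition (4) at $y(z)$ is unchanged, so $\bigcap_zE(y(z))=S$.

All other points are reached by every exponent. For either point of $D$ this follows from Proposition 1(c), because $t\ge\frac34$ on the rest of $A$. For $y_n^+$, with position $s$, consider $\Phi_{1,s}+y_4/\tau_{n-1}$. Its value at $y_n^+$ is less than $e^{-h_n/2}$ and less than its value at $y_n^-$. It is at least $1$ on $D$ and at the points $y_k^\pm$ with $k<n$. At all remaining points it is at least $e^{-h_n/2}$, by (8).

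So $y_n^+$ is the minimizer by a positive margin, and it stays so when a small positive multiple of $y_3$ is added. Proposition 1(b) gives $E(y_n^+)=[1,\infty)$. The same holds for $y_n^-$. Hence $E(A)=S$.

*Step 4: three criteria.* Let $q=\inf S$, or $q=1$ if $S=\emptyset$, and put $S'=S\cap(2q,\infty)$. If $S'\ne\emptyset$, let

$$U=\bigcup_{p\in S'}[p,\infty),\qquad W=\bigcup_{p\in S'}[1,p].$$

Otherwise let $U=(2q,\infty)$ and $W=[1,2q]$. Since $S'$ is an interval, $U\cap W=S'$. With the analytic set $B=[1,2q]\setminus S$ we therefore have

$$S=\big([1,\infty)\setminus B\big)\cap\big([1,2q]\cup U\big)\cap W. \tag{12}$$

Build $A_0$ from the labels of Step 2, imposing (10). We take $D=D_1\cup D_2\cup\{(0,3,0)\}$, where $D_1$ and $D_2$ will produce the second and third sets in (12). Below, $\eta_k=e^{-k^2}$, and $k$ runs over the integers $k\ge k_0$ for a sufficiently large $k_0$.

Let $\alpha=\inf U$. Put $R_k=\alpha$ if $\alpha\in U$, and $R_k=\alpha+1/k$ otherwise. Define $H_k$ and $\theta_k>0$ by

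$$H_k=R_k^{-1}\log\cosh(R_k\eta_k),\qquad\theta_k^q=1-e^{-qH_k}\big(\cosh(q\eta_k)-\tfrac12\sinh(q\eta_k)\big).$$

The last expression is asymptotic to $q\eta_k/2$, so it is positive. The set $D_1$ consists of

$$u^*=(4,\tfrac18,0),\qquad u_k^\pm=\big(4e^{\pm\eta_k-H_k},\ \tfrac18e^{\mp\eta_k-H_k},\ \theta_k\big).$$

Let $v^*=(20,0,0)$. If $W=[1,\infty)$, put $D_2=\{v^*\}$. Otherwise let $\beta=\sup W$, and put $\gamma_k=\eta_k^\beta$ if $\beta\in W$, and $\gamma_k=k\eta_k^\beta$ if not. Then $D_2$ consists of $v^*$ and the points

$$v_k=(20-\gamma_k,\ \gamma_k^2,\ \eta_k).$$

For large $k_0$ the set $D$ satisfies the hypothesis of Proposition 5, and $A=A_0\cup D$ is a loss set. The point $(0,3,0)$ is reached by all exponents, since $y_1\ge\frac34$ elsewhere.

Consider $D_1$, and write $Y_1=y_1/4$, $Y_2=8y_2$. On $A\setminus D_1$ we have $\max(Y_1,Y_2)\ge4$. The function $\frac14Y_1^q+\frac34Y_2^q+y_3^q$ equals $1$ at $u^*$ and at every $u_k^+$. It is at least $1$ at every $u_k^-$ and on $A\setminus D_1$. So $E(u_k^+)\supseteq[q,\infty)$. Exchanging the weights $\frac14$ and $\frac34$ gives the same for $u_k^-$.

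Next, $p\in E(u^*)$ if and only if, for some $C$,

$$\Delta_k:=1-e^{-pH_k}\cosh(p\eta_k)\le C\theta_k^p\quad\text{for all }k. \tag{13}$$

Necessity follows by averaging over $u_k^+$ and $u_k^-$, and sufficiency by giving $Y_1^p$ and $Y_2^p$ equal weights. Here $\Delta_k=p(R_k-p)\eta_k^2/2+O(\eta_k^4)$, and $\theta_k^p$ has the exact order $\eta_k^{p/q}$. So (13) holds for $p\le2q$. It holds for $p\in U$ because then $p\ge R_k$, and hence $\Delta_k\le0$, for large $k$. If $p>2q$ and $p\notin U$, then $R_k-p\ge1/k$ for large $k$, so $\Delta_k/\theta_k^p\to\infty$. Thus

$$E(u^*)=[1,2q]\cup U.$$

Consider $D_2$. On $A\setminus D_2$ we have $y_2\ge\frac1{10}$, so $E(v^*)=W$ if $D_2=\{v^*\}$. In the other case $\gamma_k^2\le\eta_k$, and Proposition 1(c) shows that $p\in E(v^*)$ exactly when $\gamma_k=O(\eta_k^p)$. Again $E(v^*)=W$.

The function $y_1+y_2/(2\gamma_k)$ is at least $20$ at $v^*$ and on $A\setminus D_2$. At $v_l$ it equals

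$$20-\frac{\gamma_k}2+\frac{(\gamma_l-\gamma_k)^2}{2\gamma_k}.$$

As $\gamma_l$ decreases strictly to $0$, the point $v_k$ is the minimizer by a positive margin. Adding a small multiple of $y_3$ and using Proposition 1(b) gives $E(v_k)=[1,\infty)$.

The points $y(z)$, $u^*$ and $v^*$ are proper, by Propositions 5(a) and 1(a). By (11) and (12), their sets of exponents intersect in $S$. Every other point of $A$ is reached by all $p\ge q$, by the above and Proposition 5(d). Hence $E(A)=S$.

*Step 5: smoothness.* In Step 3, list the points as in the proof of Proposition 7. In Step 4, list $(0,3,0)$, $u^*$ and $v^*$ first. Then, for $n=1,2,\dots$, list those of $y_n^\pm,u_n^\pm,v_n$ that are defined. The points $u_n^\pm$ and $v_n$ are within $O(e^{-n^2/q})$ of $u^*$ and $v^*$, respectively, and the points $y_n^\pm$ satisfy the same estimate as before. So Proposition 6 applies in both cases. □

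## 5. CONCLUDING REMARKS

For concave criteria on a compact convex set, Proposition 2 leaves only $\{1\}$ and $[1,\infty)$ as sets of complete exponents. With four criteria, dropping either hypothesis allows every coanalytic set: one may keep linear criteria and take $X=A$, or keep $X=[0,1]$ and use smooth criteria.

The gaps require both features of the setting of [11, Section 4], namely ideal goals and positive weights. If every goal exceeds the corresponding maximum, Proposition 1(b) applies at every point. If zero weights are allowed, a point that meets a goal is a minimizer when all the weight is put on that criterion. For this reason the statement of Proposition 4 of [11], which allows zero weights, is not affected by the correction in Section 3.

## REFERENCES

[1] D. P. Bertsekas: Necessary and sufficient conditions for a penalty method to be exact. Math. Programming *9* (1975), 87–99.

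[2] W. B. Gearhart: Compromise solutions and estimation of the noninferior set. J. Optim. Theory Appl. *28* (1979), 29–47.

[3] A. M. Geoffrion: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. *22* (1968), 618–630.

[4] C. J. Goh and X. Q. Yang: Convexification of a noninferior frontier. J. Optim. Theory Appl. *97* (1998), 759–768.

[5] H. Hajieghrary, B. Walter, C. Shinde, M. Hurtado, and J. Lopez: Weight certificates for convex multi-objective MPC: Geometric characterization, $\ell^1$ construction, and $\ell^2$ foreclosure. arXiv:2608.12520, 2026.

[6] S. Helfrich, K. Prinz, and S. Ruzika: The weighted $p$-norm weight set decomposition for multiobjective discrete optimization problems. J. Optim. Theory Appl. *202* (2024), 1187–1216.

[7] A. S. Kechris: Classical Descriptive Set Theory. Springer, New York 1995.

[8] D. Li: Convexification of a noninferior frontier. J. Optim. Theory Appl. *88* (1996), 177–196.

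[9] F. Neussel and O. Stein: On supportedness-promoting image space transformations in multiobjective optimization. Optimization (2026), doi:10.1080/02331934.2026.2680422.

[10] F. Neussel and O. Stein: Attainability of properly efficient points via weighted norm scalarization. Preprint, Optimization Online, August 2026.

[11] A. Šipošová: Weighted scalarization related to $L_p$-metric and Pareto optimality. Kybernetika *44* (2008), 5, 731–740.

[12] M. Soleimani-damaneh and M. Zamani: On compromise solutions in multiple objective programming. RAIRO Oper. Res. *52* (2018), 383–390.
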